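# A Nearly Linear Approximation Scheme for Lower Bounds on Basket Option Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study static sub-replication of a basket call, given $m$ call prices on each of $n$ assets. Cho, Kim and Lee solved this problem in polynomial time when the weights and strikes are polynomially bounded integers. We allow integers of any size and weights of either sign. Let $L$ and $U$ be the lower and upper static-arbitrage bounds. We deterministically compute a sub-replicating portfolio worth at least $L-\epsilon(U-L)$ in $O(nm\,\ell^6/\epsilon^4)$ arithmetic operations, where $\ell$ is of the order of $\log(nm)$ plus the bit length of the longest input number. A second algorithm has the same guarantee, runs in time linear in $1/\epsilon$ and polynomial in the input length, and contains the exact result of Cho, Kim and Lee. Deciding whether $L=0$ is NP-hard with two calls per asset, and the linear dependence on $1/\epsilon$ is optimal under the strong exponential time hypothesis.

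KEYWORDS: Basket option; Static-arbitrage bound; Covering linear program; Approximation scheme

## 1 Introduction

A European basket call pays $(\sum_{i=1}^n w_iS_i-K)^+$, where the $S_i$ are asset prices at maturity. Its value depends on the joint distribution of the assets, whereas listed options describe one asset at a time. It is therefore natural to ask for the highest price $L$ of a portfolio of listed options that never pays more than the basket call, and the lowest price $U$ of one that never pays less. Any price outside $[L,U]$ admits a static arbitrage.

The upper bound is easy to compute [13, 21]. For the lower bound, tractable solutions were first found for two assets [12, 20] and for one forward and one call per asset [7, 20]. Cho, Kim and Lee [6] treat $m$ calls on each of $n$ assets. For positive integer weights and integer strikes $K_{ij}$, they solve the separation problem in $O(nm^2(M+nK))$ operations, where $M=\sum_i|w_i|K_{im}$, and they extend the method to negative weights. Their Corollary 3 concludes that $L$ is computable in polynomial time *if the weights and strikes are polynomially bounded*. The cost of the method is exponential in the number of digits of the data.

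Later work has widened the scope of the problem. The cutting plane methods of Neufeld et al. [18] handle piecewise affine payoffs and terminate finitely. Abou Daya et al. [2] construct sub-replicating portfolios from a rearrangement heuristic and certify their quality afterwards. With known marginals, the problem is one of multimarginal optimal transport. There, Altschuler and Boix-Adserà [3] give polynomial algorithms for structured costs, and Augustino et al. [4] give algorithms that are nearly linear in the $m^n$ entries of the cost tensor. The approximation errors in both papers are measured against the size or range of the cost. For the related bounds on tail probabilities of sums, NP-hardness [15] and pseudo-polynomial linear programs [19] are known.

In this paper, we remove the restriction on the size of the data and make the number of operations nearly linear in the number of quotes. Our algorithms return a portfolio that sub-replicates in every state and is worth at least $L-\epsilon(U-L)$. The error is thus a fraction of the no-arbitrage interval, however narrow that interval is compared with the strikes. Write $\ell$ for a quantity of the order of $\log(nm)$ plus the bit length of the longest input number.

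- Theorem 5 achieves this guarantee in $O(nm\,\ell^6/\epsilon^4)$ arithmetic operations. For fixed $\epsilon$ and polynomially bounded data, the whole computation has a smaller asymptotic bound than one call to the separation routine of [6].
- Theorem 4 achieves it in time $\epsilon^{-1}\mathrm{poly}(n,m,\ell)$, and is exact once $1/\epsilon>M+|K|$. It therefore contains Corollary 3 of [6]. For positive weights, exactness needs only $1/\epsilon\ge K$.
- Proposition 8 shows that, unless P = NP, no polynomial algorithm computes $L$ for unrestricted data, even up to a multiplicative factor. It also shows that the exponent of $1/\epsilon$ in Theorem 4 is optimal under the strong exponential time hypothesis (SETH).

To our knowledge, neither a fully polynomial scheme with this guarantee nor a nearly linear one was known.

The main idea is to subtract the basket payoff from its *cheapest super-replicating portfolio*. Covering the difference with options costs exactly $U-L$, and the difference changes only by a small factor when we decide in floating point arithmetic whether the option is exercised. Subtracting a cost from a constant is a known way to obtain a positive linear program in optimal transport [4, 22]. The remaining tools are rounded dynamic programming [14], its maintenance on a balanced tree [11], and multiplicative weights with phases [8, 9] and lazy updates [23]. Chekuri and Quanrud [5] combine similar tools for knapsack-cover inequalities.

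Sections 2.1 and 2.2 derive and round the covering program. Sections 2.3 and 2.4 give the two algorithms, and Section 2.5 treats known marginals. Section 3 contains the hardness results, and Section 4 concludes.

## 2 Solution Approach

### 2.1 Covering the hedging gap

As in [6], trading is frictionless and the interest rate is zero.

**Assumption 1.** The weights $w_i$ are nonzero integers and $K$ is an integer. Asset $i$ has calls with integer strikes $0\le K_{i1}<\dots<K_{im}$ and rational prices $c_{ij}$.

Rational weights and strikes are covered by scaling, and nothing changes if some assets have fewer than $m$ calls. Let $\Delta$ bound the absolute values of all these integers and of the numerators and denominators of the prices. Put
$$\ell=\lceil\log_2(4nm\Delta)\rceil,\qquad R=1+|K|+M.$$
Throughout, $1/\epsilon$ is a positive integer. An *operation* is an arithmetic operation or a comparison. All numbers that occur have length polynomial in $n,m,\ell$ and $1/\epsilon$.

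We use the coordinates $x_i=w_is_i$, which range over the half-lines $D_i=w_i\mathbb R_+$, and call $k_{ij}=w_iK_{ij}$ the *knots*. The basket payoff is $f(x)=(\sum_ix_i-K)^+$. A *portfolio* and its price are
$$\varphi(x)=z+\sum_{i,j}y_{ij}(x_i/w_i-K_{ij})^+,\qquad \mathsf P(\varphi)=z+\sum_{i,j}c_{ij}y_{ij}.$$
With inequalities understood on $D=\prod_iD_i$, set
$$L=\sup\{\mathsf P(\varphi):\varphi\le f\},\qquad U=\inf\{\mathsf P(\varphi):\varphi\ge f\}.\tag{1}$$
The first problem is the semi-infinite program (2) of [6].

The portfolios on asset $i$ are the continuous functions on $D_i$ that are constant between $0$ and $k_{i1}$, affine between consecutive knots, and affine beyond the last knot. For $j\le m$, let $h_{ij}$ be the one that equals 1 at $k_{ij}$, vanishes at the other knots, and is constant beyond $k_{im}$. Let $h_{i,m+1}=(|x_i|-|k_{im}|)^+$. These nonnegative functions form a basis, and $\sum_{j\le m}h_{ij}=1$. Their prices are
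$$p_{ij}=\theta_{i,j-1}-\theta_{ij}\quad(j\le m),\qquad p_{i,m+1}=|w_i|c_{im},$$
where $\theta_{i0}=1$, $\theta_{im}=0$, and otherwise $\theta_{ij}=(c_{ij}-c_{i,j+1})/(K_{i,j+1}-K_{ij})$. We write $e$ for an index pair $(i,j)$.

**Assumption 2.** All $p_e$ are nonnegative.

This is checked in $O(nm)$ operations. If it fails, selling some $h_e$ to a counterparty in arbitrary quantity gives sub-replicating portfolios of unbounded price, so $L=+\infty$.

A nonnegative portfolio is a sum of single-asset portfolios whose infima add up to a nonnegative number. By moving cash between the summands, we can make each of them nonnegative. Hence *the nonnegative portfolios are exactly the functions $\sum_eu_eh_e$ with $u\ge0$*. In particular, $0\le L\le U$.

We first record the known form of the upper bound [13, 21], with the details that we need.

**Proposition 1** *In $O(nm\ell)$ operations one can find integers $a_i$ with $\sum_ia_i=K$ and $\sum_i|a_i|\le2R$ such that the portfolios*
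$$\Phi_i=\sum_{j\le m}(\bar k_{ij}-a_i)^+h_{ij}+\mathbf 1_{\{w_i>0\}}h_{i,m+1}\tag{2}$$
*satisfy $\Phi_i\ge(x_i-a_i)^+$ and $\sum_i\mathsf P(\Phi_i)=U$. Here $\bar k_{i1}=k_{i1}^+$, and $\bar k_{ij}=k_{ij}$ for $j\ge2$. If all weights are positive, then also $\sum_ia_i^+=K^+$.*

**Proof:** For any real $a_i$, the portfolio (2) dominates $(x_i-a_i)^+$. This follows from convexity between knots and is immediate on the two outer intervals. Every dominating portfolio has coefficients at least as large. So the cheapest one is (2), and we denote its price by $G_i(a_i)$. If $\sum_ia_i=K$, then $\sum_i\Phi_i\ge f$.

Conversely, let $\varphi\ge f$, and write $\varphi=\sum_i\varphi_i$ with $\varphi_i\ge0$. The numbers $a_i=\sup_{x_i}(x_i-\varphi_i(x_i))$ add up to at most $K$. Increase one of them so that the sum is $K$. Then $\varphi_i\ge(x_i-a_i)^+$ for all $i$. Thus $U=\inf\{\sum_iG_i(a_i):\sum_ia_i=K\}$.

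The function $G_i$ is convex and piecewise linear. Its breakpoints are integers in $I_i=[\min(0,k_{im}),\max(0,k_{im})]$, and its slope is $-1$ to the left of $I_i$ and $0$ to the right. Start with each $a_i$ at the left end of $I_i$. If the sum exceeds $K$, lower $a_1$. Otherwise raise the $a_i$ along the linear segments in the $I_i$, in order of increasing slope, until the sum is $K$. If the segments run out, add the remainder to $a_1$.

At the final point the $G_i$ have a common subgradient, so the point is optimal. It is integral, and $\sum_i|a_i|\le2M+|K|$. For positive weights we start from $a=0$, which gives the last claim. ■

Fix these $a_i$. Put $d_i=x_i-a_i$ and $\Phi=\sum_i\Phi_i$, and define the *hedging gap* $v=\Phi-f$. Since $f=(\sum_id_i)^+$,
$$v=\min(v^+,v^-),\qquad v^+:=\sum_i\Phi_i,\qquad v^-:=\sum_i(\Phi_i-d_i).$$
Both $v^+$ and $v^-$ are sums of nonnegative single-asset functions. As $\Phi_i\ge\max(d_i,0)$, they satisfy
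$$v^+-v^-=\sum_id_i,\qquad v^++v^-\ge\sum_i|d_i|.\tag{3}$$

Let $\mathfrak C=D\cap\mathbb Z^n\cap[-R,R]^n$, and consider the covering program
$$\begin{aligned}\min_{u\ge0}\quad&\sum_ep_eu_e\\ \text{s.t.}\quad&\sum_eu_eh_e(x)\ge v(x),\quad\forall x\in\mathfrak C,\\ &u_{i,m+1}+u_{i',m+1}\ge1,\quad\text{whenever }w_i>0>w_{i'}.\end{aligned}\tag{4}$$
We call the last group the *pair constraints*. The discretization in the next proof follows Propositions 1 and 4 of [6].

**Proposition 2** *The sub-replicating portfolios are exactly the functions $\Phi-\sum_eu_eh_e$ with $u$ feasible for (4). In particular, the value of (4) is $W:=U-L$.*

**Proof:** We have $\varphi\le f$ if and only if $\psi:=\Phi-\varphi\ge v$. Since $v\ge0$, such a $\psi$ has the form $\sum_eu_eh_e$ with $u\ge0$. It remains to show that, for $u\ge 0$, the constraints of (4) are equivalent to $\psi\ge v$ on $D$.

Cut $D$ by the hyperplanes $x_i=k_{ij}$ and $\sum_ix_i=K$. Each cell is a pointed polyhedron on which $\psi-v$ is affine. So $\psi\ge v$ holds if and only if it holds at all vertices and $\psi-v$ is nondecreasing along all extreme rays.

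At a vertex, at least $n-1$ coordinates are knots or zero. The remaining one is either of the same kind or determined by $\sum_ix_i=K$. Hence all vertices lie in $\mathfrak C$.

The recession cone of a cell is a coordinate orthant cut by a half-space. Its extreme rays are among $\mathbf e_i$, $-\mathbf e_{i'}$ and $\mathbf e_i-\mathbf e_{i'}$, where $w_i>0>w_{i'}$. Along the first two kinds, $v$ is constant by (2) and $\psi$ is nondecreasing. The third kind occurs for every such pair $(i,i')$. Along it, $v$ has slope 1 and $\psi$ has slope $u_{i,m+1}+u_{i',m+1}$. ■

### 2.2 Rounding the exercise decision

The assets interact in (4) only through the sign of $\sum_id_i$, which selects $v^+$ or $v^-$. We will compute this sign approximately and keep $v^\pm$ exact.

Fix $\delta\in(0,1]$ and a positive integer $H$, and put $q=\lceil6H/\delta\rceil$. Call an integer *representable* if it equals $j2^k$ for integers $|j|\le2q$ and $k\ge0$. For an integer $t$, let $r(t)$ be the largest representable number not exceeding $t$. Then
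$$0\le t-r(t)\le|t|/q.$$
Indeed, $r(t)=t$ if $|t|\le2q$. Otherwise choose $k$ with $q2^k<|t|\le q2^{k+1}$, and note that $2^k\lfloor t/2^k\rfloor$ is representable.

Evaluate a sum $t_1+\dots+t_n$ in a fixed bracketing, applying $r$ at fixed places so that each term passes through at most $H$ roundings. Call the result $\sigma(t)$. We claim that
$$0\le\sum_it_i-\sigma(t)\le\frac\delta3\sum_i|t_i|.\tag{5}$$
By induction, a subexpression with at most $h$ nested roundings underestimates its true value by at most $((1+1/q)^h-1)\sum|t_i|$, where the sum is over its terms. Addition preserves this bound. A further rounding acts on a number of absolute value at most $(1+1/q)^h\sum|t_i|$, and so raises $h$ by one. Finally, $(1+1/q)^H-1\le\exp(\delta/6)-1\le\delta/3$.

For a sign $\tau\in\{+,-\}$, let $\mathfrak C^\tau=\{x\in\mathfrak C:\sigma(\tau d)\le0\}$. The rounded program is
$$\begin{aligned}W_\delta=\min_{u\ge0}\quad&\sum_ep_eu_e\\ \text{s.t.}\quad&\sum_eu_eh_e(x)\ge v^\tau(x),\quad\forall\tau,\ \forall x\in\mathfrak C^\tau,\\&\text{the pair constraints.}\end{aligned}\tag{6}$$

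**Proposition 3** *Every feasible point of (6) is feasible for (4), and $W\le W_\delta\le(1+\delta)W$.*

**Proof:** Given $x\in\mathfrak C$, choose $\tau$ with $\tau\sum_id_i\le0$. Then $v(x)=v^\tau(x)$, and $x\in\mathfrak C^\tau$ by (5). So every constraint of (4) appears in (6).

Now let $x\in\mathfrak C^\tau$. By (3) and (5),
$$v^\tau-v^{-\tau}=\tau\sum_id_i\le\frac\delta3\sum_i|d_i|\le\frac\delta3\,(v^\tau+v^{-\tau}).\tag{7}$$
Hence $v^\tau\le\frac{1+\delta/3}{1-\delta/3}v^{-\tau}\le(1+\delta)v^{-\tau}$, and so $v^\tau\le(1+\delta)v$. If $u$ is feasible for (4), then $(1+\delta)u$ is therefore feasible for (6). ■

We collect some bounds for later use. On $\mathfrak C$ we have $\sum_i|d_i|\le3nR$. All rounded values thus lie in the set $\mathcal T$ of representable numbers in $[-6nR,6nR]$, which has $O(q\ell)$ elements. We call these elements *states*.

The knots cut $D_i\cap[-R,R]$ into at most $m+1$ closed intervals, which we call *pieces*. Each $h_{ij}$ is nonzero on at most two pieces of asset $i$. On each piece, at most two of the $h_{ij}$ are nonzero.

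Lastly, with $B=(2n\Delta)^5$,
$$\text{all nonzero values of }p_e,\ h_e(x),\ v^\pm(x)\ \ (x\in\mathfrak C)\text{ lie in }[1/B,B].\tag{8}$$
Indeed, $p_e\le\Delta^2$, and $p_e$ has denominator at most $\Delta^5$. At an integer point, each $h_e$, $\Phi_i$ and $\Phi_i-d_i$ is nonnegative with denominator at most $R$. Moreover $h_e\le R$, $v^\pm\le7nR$ and $R\le3n\Delta^2$.

### 2.3 Separating over the rounded program

Our first algorithm solves (6) exactly.

**Theorem 4** *Under Assumptions 1 and 2, a portfolio $\varphi\le f$ with $\mathsf P(\varphi)\ge L-\epsilon(U-L)$ can be computed in time $\epsilon^{-1}\mathrm{poly}(n,m,\ell)$. The portfolio is optimal if $\epsilon R\le1$, or if all weights are positive and $\epsilon K\le1$.*

**Proof:** Replacing a smaller $\epsilon$ by $1/R$, we may assume $\epsilon\ge1/R$. Take $\delta=\epsilon/(2n)$ and $H=n$, and define $\sigma=\sigma_n$ by $\sigma_0=0$ and $\sigma_i=r(\sigma_{i-1}+t_i)$. Then $|\mathcal T|=O(n^2\ell/\epsilon)$.

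Consider the separation problem for a given $u$. Nonnegativity and the pair constraints are checked directly. For each $\tau$, write $\sum_eu_eh_e-v^\tau=\sum_ig_i(x_i)$, where $g_i$ is affine on each piece. Let $F_i(s)$ be the least value of $g_1+\dots+g_i$ over the integer choices that give $\sigma_i=s$. A constraint is violated exactly when $F_n(s)<0$ for some $s\le0$, and backtracking then finds one.

To obtain $F_i$ from $F_{i-1}$, treat each piece separately. On a piece, $t=\tau d_i$ ranges over an integer interval $[\alpha,\beta]$ and has cost $\gamma_0+\gamma_1t$. The values of $t$ that lead from a state $s$ to a state $s'$ form an interval, so an endpoint is optimal. There are two cases.

- $t\in\{\alpha,\beta\}$. This gives two candidates for each $s$.
- $s+t$ is an endpoint $y$ of the interval $r^{-1}(s')$. For each of the at most $2|\mathcal T|$ such points $y$, we need the minimum of $F_{i-1}(s)-\gamma_1s$ over $s\in[y-\beta,y-\alpha]$. These windows move monotonically with $y$, so a double-ended queue gives all the minima in $O(|\mathcal T|)$ operations.

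Separation thus takes $O(nm|\mathcal T|)$ operations.

We now use the equivalence of separation and optimization [10, Theorem 6.4.9]. It solves a rational linear program with a number of steps and separation calls polynomial in the dimension, the length of the objective, and the maximal length of one constraint. For (6), these quantities are polynomial in $n,m,\ell$, independently of $\epsilon$. By Propositions 2 and 3, the resulting portfolio sub-replicates and has price $U-W_\delta\ge L-\delta W$.

For exactness, note that a constraint of (6) that is absent from (4) must have $\tau\sum_id_i\ge1$. By (7), this implies $1\le\delta nR=\epsilon R/2$, which is impossible if $\epsilon R\le1$. For positive weights, $\sum_i(-d_i)^+\le\sum_ia_i^+=K^+$, and so $\sum_i|d_i|\le|\sum_id_i|+2K^+$. Then (7) gives $|\sum_id_i|\le\delta K^+$, which is less than 1 if $\epsilon K\le1$. In both cases (4) and (6) coincide. ■

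### 2.4 Solving the rounded program in nearly linearly many operations

From now on, $\delta=\epsilon/10$, and $\sigma$ is computed along a balanced binary tree with a rounding at every node, leaves included. Thus $H=\lceil\log_2n\rceil+1$, and $|\mathcal T|\le T$ for some $T=\Theta(\ell^2/\epsilon)$.

Set $u_e=B^2$ whenever $p_e=0$. This costs nothing and, by (8), satisfies every constraint in which such a variable has a nonzero coefficient. Delete these variables and constraints. In the remaining $N\le2nm$ variables $\omega_e=p_eu_e$, program (6) reads
$$\min\Big\{\sum_e\omega_e:\ A\omega\ge b,\ \omega\ge0\Big\}.\tag{9}$$
No row of $A$ is zero, and the nonzero entries lie in $[B^{-2},B^2]$.

The algorithm associates with each variable a real *load* $\Lambda_e$ and a nondecreasing integer *counter* $\kappa_e$, and uses the weights $\omega_e=(1+\delta)^{\kappa_e}$. The loads will be stored only implicitly. Put $J=\lceil2\ell/\delta^2\rceil$.

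**Algorithm** `Cover_Gap`

1. If $b=0$, return the zero vector. Otherwise set $\Lambda=\kappa=0$ and $\lambda=B^{-3}$.
2. While $\max_e\kappa_e<J$, search for a row $k$ with $(A\omega)_k<\lambda b_k$.
   - (2-1) If there is none, record $\omega/\lambda$ and multiply $\lambda$ by $1+\delta$.
   - (2-2) If there is one, let $\rho_k=\max_eA_{ke}$ and add $A_{ke}/\rho_k$ to each $\Lambda_e$.
   - (2-3) In either case, update the counters so that $\Lambda_e-2\le\kappa_e\le\Lambda_e$ for all $e$.
3. Return the recorded vector of least cost.

**Theorem 5** *Under Assumptions 1 and 2, a portfolio $\varphi\le f$ with $\mathsf P(\varphi)\ge L-\epsilon(U-L)$ can be computed deterministically in $O(nm\,\ell^6/\epsilon^4)$ operations.*

**Proof:** If $b=0$, the zero vector is optimal, so suppose that $b\ne0$. Every recorded vector is feasible for (9). The first iteration makes a record, by (8).

We first count iterations. Loads never exceed $J+2$, and each step (2-2) raises some load by 1. So there are $O(NJ)$ such steps and $O(NJ)$ counter increments. Whenever a record is made, a row with $b_k>0$ shows that
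$$\lambda\le B^3\sum_e\omega_e\le B^3N(1+\delta)^{J+2}.$$
Hence there are $O(J+\ell/\delta)=O(J)$ steps (2-1).

Let $C$ be the cost of the output, and let $Y=\sum_e(1+\delta)^{\Lambda_e}$. Consider a step (2-2). The most recent record has cost at most $(1+\delta)Y/\lambda$, so $\lambda\le(1+\delta)Y/C$. Since $(1+\delta)^t\le1+\delta t$ on $[0,1]$ and $\Lambda_e\le\kappa_e+2$, the step increases $Y$ by at most
$$\delta(1+\delta)^2\frac{(A\omega)_k}{\rho_k}\le\delta(1+\delta)^2\frac{\lambda b_k}{\rho_k}\le\frac{\delta(1+\delta)^3}{C}\cdot\frac{b_k}{\rho_k}\,Y.$$

Let $\omega^*$ be optimal for (9), and let $\bar\Lambda\ge J$ be the largest final load. Summing over the steps (2-2),
$$\sum\frac{b_k}{\rho_k}\le\sum\frac{(A\omega^*)_k}{\rho_k}=\sum_e\omega_e^*\Lambda_e\le W_\delta\bar\Lambda.$$
Initially $Y=N$, and finally $Y\ge(1+\delta)^{\bar\Lambda}$. Therefore
$$\bar\Lambda\ln(1+\delta)\le\ln N+\delta(1+\delta)^3\,\bar\Lambda W_\delta/C.$$
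We have $\ln(1+\delta)\ge\delta-\delta^2/2$ and $(\ln N)/\bar\Lambda\le\delta^2/2$. With Proposition 3, this gives
$$C\le\frac{(1+\delta)^3}{1-\delta}W_\delta\le\frac{(1+\delta)^4}{1-\delta}W\le(1+\epsilon)W.$$
By Propositions 2 and 3, the corresponding portfolio $\Phi-\sum_eu_eh_e$ sub-replicates. Its price is $U-C\ge L-\epsilon W$.

The operation count follows from the next lemma, since $J\ell T^2=O(\ell^6/\epsilon^4)$. ■

A row indexed by a point $x$ has at least $n$ nonzero entries, so we cannot afford to write out the rows that are found. The lemma avoids doing so.

**Lemma 6** *`Cover_Gap` can be implemented in $O(nmJ\ell T^2)$ operations.*

**Proof:** *Tables.* For each sign $\tau$, take the summation tree that defines $\sigma$, and replace its $i$-th leaf by a balanced binary tree whose leaves are the pieces of asset $i$. The original internal nodes are *sum nodes*, and the new ones are *choice nodes*. Each of the two resulting trees has $O(nm)$ nodes and height $O(\ell)$.

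Call an integer $x_i$ *admissible* if $h_{ij}(x_i)=0$ whenever $p_{ij}=0$. The $h_{ij}$ are affine and nonnegative on a piece, so the admissible integers of a piece form an interval, possibly empty. The rows of (9) other than pair constraints correspond to the points of $\mathfrak C^\tau$ with admissible coordinates. For these rows,
$$(A\omega)_k-\lambda b_k=\sum_ig_i(x_i),$$
where $g_i$ is affine on each piece.

A *partial point* at a node selects, for each asset represented below the node, an admissible integer in one of its pieces below the node. Its cost is the sum of the corresponding $g_i(x_i)$, and its state is the rounded sum of the corresponding $\tau d_i$. For each node and attainable state, we keep an *entry* that represents a partial point of least cost.

- At a leaf, the admissible integers with $r(\tau d_i)=s$ form an interval. The entry for $s$ stores its cheaper endpoint.
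- At a choice node, the entry points to the cheaper child entry with the same state.
- At a sum node, the entry for $s$ points to a cheapest pair of entries, one from each child, whose states satisfy $r(s_1+s_2)=s$.

Write $A_e(E)$ for the coefficient $h_e(x_i)/p_e$ of the partial point of an entry $E$, taken as zero if the asset of $e$ is not represented. Each entry stores its cost and $\rho(E)=\max_eA_e(E)$. A table is computed in $O(T^2)$ operations from those of the children.

Say that a node *depends on* $e$ if it is, or lies above, a piece of the asset of $e$ on which $h_e$ is nonzero. There are $O(\ell)$ such nodes. Only their tables are affected by $\omega_e$, and only their entries can have $A_e(E)>0$. Let $Q=O(\ell T)$ bound the number of these entries.

*Searching.* A violated row indexed by a point exists exactly when a root entry with state $s\le0$ has negative cost. This is checked in $O(T)$ operations. For the pair constraints, we keep the remaining values $\omega_{i,m+1}/p_{i,m+1}$ in two heaps, one for each sign of $w_i$. One search with $\omega=0$ and $\lambda=1$ decides whether $b=0$.

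*Loads.* Each variable has a *delivered load* $\hat\Lambda_e$, and each entry has a *buffer* $\beta(E)\ge0$. All are initially zero. We maintain
$$\Lambda_e=\hat\Lambda_e+\sum_E\beta(E)A_e(E).\tag{10}$$
In step (2-2), we add $1/\rho(E)$ to the buffer of the root entry $E$ that was found. For a pair constraint, we deliver the two loads directly.

To *empty* an internal entry, add its buffer to the buffer of each entry it points to, and reset its own to zero. To empty a leaf entry, add $\beta(E)A_e(E)$ to $\hat\Lambda_e$ for the at most two relevant $e$, and reset the buffer. Both actions take constant time and preserve (10).

An entry is *heavy* if $\beta(E)\rho(E)\ge1/Q$. Any entry that becomes heavy is emptied at once, recursively. When no entry is heavy, (10) gives $0\le\Lambda_e-\hat\Lambda_e\le1$.

*Counters.* In step (2-3), as long as some $e$ has $\hat\Lambda_e\ge\kappa_e+1$, we do the following.

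1. Empty, from the top down, all entries at the nodes that depend on $e$.
2. Increase $\kappa_e$ by 1, and update $\omega_e$ and the heaps.
3. Recompute the tables of those nodes from the bottom up.

A list of the variables awaiting this treatment is updated at each delivery. The recomputed nodes have zero buffers, and every ancestor of a recomputed node is recomputed. So no entry with a nonzero buffer changes its partial point, and (10) is preserved. At the end, $\kappa_e=\lfloor\hat\Lambda_e\rfloor$ for all $e$, which gives the inequalities in (2-3). When $\lambda$ changes, we empty all entries from the top down and rebuild all tables.

*Cost.* Leave aside the emptying of heavy entries for the moment. The $O(NJ)$ counter increments cost $O(\ell T^2)$ each. The $O(J)$ records and rebuilds cost $O(nmT^2)$ each. The $O(NJ)$ searches cost $O(T)$ each.

When a heavy internal entry is emptied, one of the entries it points to has the same value of $\rho$ and becomes heavy. The recursion therefore reaches a heavy leaf entry, which delivers at least $1/Q$ to some variable. Charge the internal emptying to that delivery. A delivery is charged only by the $O(\ell)$ calls above it in the recursion. The total delivered load is at most $N(J+2)$, so there are $O(QNJ)$ such deliveries. Heavy entries thus cost $O(\ell QNJ)=O(NJ\ell^2T)$ in all, which is within the stated bound because $\ell=O(T)$. ■

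### 2.5 Extension to known marginals

The result also applies to the smallest stop-loss premium of a sum of discrete risks with unknown dependence.

**Corollary 7** *Let $X_1,\dots,X_n$ have given distributions, each on at most $m$ integers. Suppose that these integers, the integer $K$, and a common denominator of the probabilities are at most $\Delta$ in absolute value. Let $L$ and $U$ be the minimum and maximum of $\mathsf E[(\sum_iX_i-K)^+]$ over all joint distributions. Then a number in $[L-\epsilon(U-L),L]$ can be computed in $O(nm\,\ell^6/\epsilon^4)$ operations.*

**Proof:** Translate the variables and $K$ so that all atoms are positive. Take unit weights, and quote calls, at their expected payoffs, with strikes $0$ and $\xi-1,\xi,\xi+1$ for every atom $\xi$. This changes $m$ and $\ell$ by constant factors. It suffices to show that the values in (1) are the stated extrema.

Here $G_i(a)=\mathsf E[(X_i-a)^+]$. By [17], the maximum of $\mathsf E[f]$ equals $\min\{\sum_iG_i(a_i):\sum_ia_i=K\}$, which is the upper bound in (1).

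The positive $p_e$ are the masses of the atoms. At every integer that is not an atom, some $h_e$ of price zero is positive. So only the constraints of (4) at tuples of atoms matter. The dual of that program maximizes $\sum_x\pi(x)v(x)$ over $\pi\ge0$ with marginals at most the given ones. Any such $\pi$ can be increased to a joint distribution with the given marginals, and $v\ge0$. Hence the value of (4) is $\max\mathsf E[v]=U-\min\mathsf E[f]$. Proposition 2 and Theorem 5 complete the proof. ■

## 3 Hardness Results

Reductions from PARTITION are familiar for bounds on sums with known marginals [15], and related hardness results appear in [16]. The version below uses two quotes per asset and has an explicit gap. By contrast, the problem is tractable if one of the two quotes is a forward [20].

**Proposition 8** *Suppose that the weights are positive integers, and that every asset has just two calls, with strikes $1,2$ and prices $1/2,0$.*

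*(a) Deciding whether $L=0$ is NP-hard. Unless P = NP, no polynomial algorithm approximates $L$ within any multiplicative factor, and the guarantee of Theorem 4 cannot be met in time $\mathrm{poly}(n,\ell,\log(1/\epsilon))$.*

*(b) Under SETH, that guarantee cannot be met in time $\epsilon^{-(1-\gamma)}\mathrm{poly}(n,\ell)$ for any $\gamma\in(0,1)$.*

**Proof:** Given an instance $w_1,\dots,w_n$ of PARTITION, let $K=\sum_iw_i$. We return to the coordinates $s$. A partition exists if and only if $w\cdot s=K$ for some $s\in\{0,2\}^n$.

Suppose that such an $s$ exists. The distribution with mass $1/2$ on each of $s$ and $(2,\dots,2)-s$ matches all quotes and gives the basket call the value zero. Hence $L=0$.

Suppose that none exists. For $s\in\mathbb R^n_+$, put $t=w\cdot s-K$ and $\eta=\sum_iw_i\operatorname{dist}(s_i,\{0,2\})$. Moving $s$ to a nearest point of $\{0,2\}^n$ shows that $|t|+\eta\ge1$. Also,
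$$s_i-\operatorname{dist}(s_i,\{0,2\})=2(s_i-1)^+-2(s_i-2)^+.$$
Therefore
$$t^+=\frac{t+|t|}2\ge\frac{1+t-\eta}2=\frac{1-K}2+\sum_iw_i\big[(s_i-1)^+-(s_i-2)^+\big].$$
The right side is a portfolio of price $1/2$, so $L\ge1/2$.

In both cases $\sum_iw_i(s_i-1)^+$ super-replicates, so $U-L\le K/2$. With $\epsilon=1/(2K)$, a portfolio that meets the guarantee has positive price exactly when no partition exists. This proves (a).

For (b), we use the following theorem of Abboud et al. [1]. Under SETH, for every $\gamma'>0$ there is $\zeta>0$ such that SUBSET SUM with $n$ numbers and target $V$ cannot be solved in time $O(V^{1-\gamma'}2^{\zeta n})$.

Given such an instance, discard the numbers above $V$, and let $\Sigma$ be the sum of the rest. Appending $|\Sigma-2V|$, if it is nonzero, gives an equivalent instance of PARTITION with $K=O(nV)$. An algorithm as in (b) would solve it in time $V^{1-\gamma}\mathrm{poly}(n,\log V)$. This contradicts the theorem with $\gamma'=\gamma/2$. ■

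## 4 Conclusion

The width of the no-arbitrage interval of a basket call is the value of a covering program, and this program tolerates floating point evaluation of the exercise decision. As a result, the lower bound can be approximated to any fixed fraction of that width with a number of operations nearly linear in the number of quotes and polynomial in the number of digits. The same program gives the exact bound in polynomial time in the setting of [6], while exact computation is NP-hard in general.

Our results are worst-case bounds, and we have not tested the algorithms numerically. Two questions remain open here. One is whether a single algorithm can be nearly linear in both $nm$ and $1/\epsilon$. The other is whether Theorem 5 extends to quotes with bid-ask spreads.
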